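# WHICH LINKAGES CAN BE INSCRIBED IN A SPHERE OF UNKNOWN RADIUS?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every polygon can be inscribed in a circle without changing its side lengths, provided that the radius may be chosen and lines count as circles. We ask which other graphs behave in this way. Call a graph $r$-inscribable if all edge lengths that can be realized in some Euclidean space can be realized on a sphere or a hyperplane in $\mathbb R^r$. These are the measurement patterns for which dropping the rank constraint from spherical distance embedding with a free radius never changes the optimal value. For every $r\ge2$, we prove that an $r$-inscribable graph is either flattenable into $\mathbb R^{r-1}$ or an edge-minimal graph with a $K_{r+1}$ minor, and that all subdivisions of $K_{r+1}$ are $r$-inscribable. For $r\le4$ we prove that the necessary condition is sufficient, which gives a complete characterization. For example, the Petersen graph is 4-inscribable. For $r\ge10$ the condition is not sufficient.

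**Key words.** Euclidean distance matrix, spherical embedding, cyclic polygon, Gram dimension, graph minor, stress matrix.

**AMS subject classifications.** 52C25, 90C22, 05C83

## 1. Introduction

This paper is about placing $n$ points on a sphere in $\mathbb R^r$ when some of their Euclidean distances are prescribed and the radius is not. Bai, Qi and Xiu [1] formulated this task as an optimization problem over Euclidean distance matrices. They represent the center by an extra point, which makes the spherical constraints linear and leaves a rank constraint as the only source of nonconvexity. The measured pairs form a graph $G$. We ask for which graphs the rank constraint costs nothing, whatever the data.

Two related questions have been studied. Belk and Connelly [2, 3] asked which graphs can always be flattened into $\mathbb R^d$, and answered this for $d\le3$. Laurent and Varvitsiotis [9] introduced the Gram dimension, which concerns a sphere of *prescribed* radius in $\mathbb R^r$, and settled the cases $r\le4$. Both answers exclude a $K_{r+1}$ minor, where $r=d+1$.

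An unknown radius changes the answer. A cycle has a $K_3$ minor, yet every polygon satisfying the strict triangle inequalities can be inscribed in a circle of suitable radius [12]. Spheres of variable radius have been considered in infinitesimal rigidity [11], but we know of no work on this existence question for general graphs.

Call $G$ *$r$-inscribable* if all Euclidean edge lengths on $G$ can be realized on a sphere or a hyperplane in $\mathbb R^r$. Our main result, Theorem 5.5, lists these graphs for $r\le4$, which is also the range of the characterization in [9]. Up to isolated vertices, they are as follows.

| $r$ | the radius can be kept [9] | the radius has to be chosen |
|---|---|---|
| 2 | forests | cycles |
| 3 | graphs with no $K_4$ minor | subdivisions of $K_4$ |
| 4 | graphs with no $K_5$ or $K_{2,2,2}$ minor | edge-minimal graphs with a $K_5$ minor |

For these graphs, lengths that come from a sphere of any dimension never require a hyperplane.

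The rest of the paper has the following plan. Sect. 2 sets up the problem. In Sect. 3 we show, for every $r\ge2$, that an $r$-inscribable graph is either flattenable into $\mathbb R^{r-1}$ or edge-minimal with a $K_{r+1}$ minor. The proof does not need the forbidden minors for flattenability. Sect. 4 extends the cyclic polygon theorem to subdivided simplices of every dimension. Sect. 5 completes the characterization for $r\le4$. Sect. 6 gives examples, including edge-minimal graphs that are not inscribable for $r\ge10$. Sect. 7 concludes.

**Notation.** Graphs $G=(V,E)$ are finite and simple, and parallel edges created by a contraction are merged. The cycle rank $\beta(G)$ is $|E|-|V|$ plus the number of components. It does not increase on taking minors. A symmetric matrix is *supported on $G$* if it vanishes at all non-adjacent pairs of distinct vertices. A configuration $p=(p_i)_{i\in V}$ is also regarded as a matrix with rows $p_i$, and its points may coincide. We put $\ell(p)=(\|p_i-p_j\|^2)_{ij\in E}$. The all-ones vector is $\mathbf 1$, and psd means positive semidefinite.

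## 2. The Completion Problem

### 2.1. Background

**(a) Length vectors.** Let $\mathcal C(G)$ be the convex cone of all vectors $\ell(p)$, with $p$ in any dimension. We use three subsets:

- $\mathcal F_d(G)$, where $p$ lies in $\mathbb R^d$;
- $\mathcal R(G)$, where $p$ lies on a sphere of any radius and dimension;
- $\mathcal R_r(G)$, where $p$ lies on a sphere of any radius in $\mathbb R^r$.

The graph is *$d$-flattenable* if $\mathcal C(G)=\mathcal F_d(G)$.

**(b) Elliptopes.** Let $\mathcal E(G)$ be the set of vectors $(\langle u_i,u_j\rangle)_{ij\in E}$ given by unit vectors $u_i$. Let $\mathcal E_r(G)$ be the subset obtained with $u_i\in\mathbb R^r$. Both sets are compact. The set $\mathcal E(G)$ is convex, and its interior consists of the points that have a linearly independent realization. Lengths $\ell$ are realized on a sphere of radius $\kappa^{-1/2}$ in $\mathbb R^r$ exactly when

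$$x(\kappa):=\mathbf 1-\kappa\ell/2\in\mathcal E_r(G).$$

By convexity, if $x(\kappa)\in\mathcal E(G)$, then the same holds for every smaller $\kappa>0$.

**Theorem 2.1** ([2, 3, 9]). *For $r\in\{2,3,4\}$ the following are equivalent: $G$ is $(r-1)$-flattenable; $\mathcal E(G)=\mathcal E_r(G)$; $G$ has no $K_{r+1}$ minor and, if $r=4$, no $K_{2,2,2}$ minor.*

**(c) Minimal models.** A *minimal $K_m$-model* is a graph that has a $K_m$ minor while no proper subgraph has one. For $m\ge3$, such a graph consists of $m$ disjoint trees with exactly one *main edge* between any two of them, and it has no vertex of degree one. Its cycle rank is $\binom{m-1}2$.

For $m=3$ and $m=4$, the minimal models are the subdivisions of $K_m$. For $m=5$ they are the subdivisions of the *splittings* of $K_5$. A splitting replaces some, possibly none, of the five vertices by two adjacent *halves*, each carrying two main edges.

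### 2.2. The Rank Constraint

Given data $D\in\mathbb R^E$, consider the model of [1] with only the measured pairs in the objective, and hence with no initial guess for the radius:

$$\inf\ \sum_{ij\in E}(Y_{ij}-D_{ij})^2\quad\text{s.t.}\quad Y_{1,n+1}=\dots=Y_{n,n+1},\quad \operatorname{rank}(JYJ)\le r.\tag{1}$$

Here $Y$ ranges over squared Euclidean distance matrices of order $n+1$, and $J$ is the centering matrix. The value of (1) is the squared distance from $D$ to $\mathcal R_r(G)$. Without the rank constraint the problem is convex, and its value is the squared distance from $D$ to $\mathcal R(G)$.

**Definition 2.2.** Let $r\ge2$. The graph $G$ is *$r$-inscribable* if $\mathcal C(G)=\mathcal R_r(G)\cup\mathcal F_{r-1}(G)$. It is *strictly $r$-inscribable* if $\mathcal R(G)=\mathcal R_r(G)$.

**Lemma 2.3.**

(i) *The sets $\mathcal C(G)$ and $\mathcal F_d(G)$ are closed, and $\mathcal R(G)$ is dense in $\mathcal C(G)$.*

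(ii) *The closure of $\mathcal R_r(G)$ is $\mathcal R_r(G)\cup\mathcal F_{r-1}(G)$. A limit of length vectors realized on spheres in $\mathbb R^r$ whose radii tend to infinity lies in $\mathcal F_{r-1}(G)$.*

(iii) *Minors of $r$-inscribable graphs are $r$-inscribable.*

*Proof.* Bounded edge lengths bound the diameter of each component, so after moving each component we may pass to convergent subsequences. This gives closedness. Affinely independent configurations are dense and lie on spheres, which completes (i).

For (ii), rotate each component so that one of its vertices is at the north pole, and translate that pole to the origin. If the radii are unbounded, a subsequence converges into the tangent hyperplane. Otherwise a subsequence converges onto a sphere or to a point. Conversely, a flat configuration can be projected onto arbitrarily large tangent spheres.

For (iii), ignore the deleted edges and vertices, and give contracted edges length zero. □

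Consequently, *problem (1) and its convex relaxation have the same value for all $D$ if and only if $G$ is $r$-inscribable*. Also, strictly $r$-inscribable graphs are $r$-inscribable.

## 3. A Necessary Condition in Every Dimension

We first show that inscribability forces the kernels of certain stress matrices to be algebras. We then construct such a matrix from a bound on the minimum degree.

### 3.1. Stress Matrices

**Lemma 3.1.** *Let $G$ be $r$-inscribable, and let $L$ be psd and supported on $G$, with $L\mathbf 1=0$. Suppose that $Lp=0$ for some configuration $p$ with $\ell(p)\notin\mathcal F_{r-1}(G)$. Then $\ker L$ is spanned by the indicator vectors of a partition of $V$.*

*Proof.* Put $w_{ij}=-L_{ij}$, so that $\operatorname{tr}(q^TLq)=\langle w,\ell(q)\rangle$ for every configuration $q$. Take $f\in\ker L$, and append the coordinate $\sqrt\varepsilon f$ to $p$. For small $\varepsilon\ge0$ the resulting lengths

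$$\ell^\varepsilon_{ij}=\ell(p)_{ij}+\varepsilon(f_i-f_j)^2$$

are not in $\mathcal F_{r-1}(G)$. They are therefore realized by some $q$ on a sphere centered at the origin. Since $\langle w,\ell^\varepsilon\rangle=0$, we have $Lq=0$. All $q_i$ have the same norm, so

$$\sum_jw_{ij}\ell^\varepsilon_{ij}=2\Big\langle q_i,\sum_jw_{ij}(q_i-q_j)\Big\rangle=0\qquad(i\in V).$$

Comparing two values of $\varepsilon$ gives $\sum_jw_{ij}(f_i-f_j)^2=0$. The entrywise square of $f$ then satisfies

$$(Lf^2)_i=2f_i(Lf)_i-\sum_jw_{ij}(f_i-f_j)^2=0.$$

Thus $\ker L$ is a subalgebra of $\mathbb R^V$ containing $\mathbf 1$. Every such subalgebra comes from a partition. □

**Lemma 3.2.** *Let $G$ be $r$-inscribable.*

(i) *Every boundary point of $\mathcal C(G)$ with positive entries lies in $\mathcal F_{r-1}(G)$.*

(ii) *For every edge $e$, the graph $G-e$ is $(r-1)$-flattenable.*

*Proof.* (i) Let $\ell(p)$ be such a point. A supporting hyperplane gives a nonzero psd matrix $L$, supported on $G$, with $L\mathbf 1=0$ and $Lp=0$. If $\ell(p)\notin\mathcal F_{r-1}(G)$, Lemma 3.1 gives a partition, and $p$ is constant on each class $A$. All lengths are positive, so $A$ contains no edge. Then $L\mathbf 1_A=0$ gives $L_{ii}=0$ for $i\in A$. Hence $L=0$, a contradiction.

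(ii) By closedness, it is enough to flatten the lengths $\ell'$ of an affinely independent configuration of $G-e$. Let $t^*>0$ be the supremum of the $t$ with $(\ell',t)\in\mathcal C(G)$. If $t^*$ is finite, apply (i) to $(\ell',t^*)$. Otherwise, for every large $t$, the lengths $\ell'$ are realized in $\mathbb R^{r-1}$ or on a sphere in $\mathbb R^r$ of diameter at least $\sqrt t$. Now apply Lemma 2.3(ii). □

A matrix $\Omega$ supported on $G$ has the *strong Arnold property* (SAP) if $X=0$ is the only symmetric matrix that vanishes on the diagonal and on $E$ and satisfies $\Omega X=0$. The uniqueness argument in the next proof is the familiar one for super stable frameworks [4, 5]; see also [9, Sect. 2.4].

**Lemma 3.3.** *Let $G$ be $r$-inscribable. Let $\Omega$ be psd and supported on $G$, with the SAP and nullity $k\ge r+1$. Then $\ker\Omega$ has a basis with pairwise disjoint supports, and $G$ has a $K_k$ minor.*

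*Proof.* Delete the vertices at which the whole kernel vanishes. Since $\Omega$ is psd, this preserves the kernel and the SAP. Some kernel vector now has no zero entry, so after a diagonal congruence we may assume $\Omega\mathbf 1=0$. Extend $\mathbf 1$ to a basis of the kernel. The other basis vectors are the coordinates of a configuration $p$ that affinely spans $\mathbb R^{k-1}$.

Suppose $\ell(q)=\ell(p)$. Then $\operatorname{tr}(q^T\Omega q)=0$, so $\Omega q=0$. Put

$$X_{ij}=\|q_i-q_j\|^2-\|p_i-p_j\|^2,\qquad g_i=\|q_i\|^2-\|p_i\|^2.$$

Then $\Omega X=(\Omega g)\mathbf 1^T$. The diagonal of $\Omega X$ is zero, because $X$ vanishes on the support of $\Omega$. Hence $\Omega X=0$, and the SAP gives $X=0$. So $q$ is congruent to $p$, and $\ell(p)\notin\mathcal F_{r-1}(G)$. Lemma 3.1 now gives a basis $f_1,\dots,f_k$ with disjoint supports.

Each support induces a connected subgraph. Otherwise $f_a=f'+f''$ with no edge between the two supports, and positive semidefiniteness would put $f'$ in the kernel. Any two supports are joined by an edge, since otherwise $f_af_b^T+f_bf_a^T$ would violate the SAP. Contracting the supports gives $K_k$. □

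### 3.2. Minimum Degree

Hall's Delta Theorem [6] gives a psd matrix with the SAP, nullity at least the minimum degree, and nonzero entries on all edges. We need one more dimension in the kernel, but we can allow zero entries on edges, as in the parameter $\nu^=$ of van der Holst [7, 9]. The sequential orthogonalization below goes back to [10]. The greedy order, and the use of independent earlier non-neighbors to obtain the SAP, are Hall's ideas. We give a direct proof by letting the inner product degenerate.

**Lemma 3.4.** *A graph of minimum degree $\delta$ supports a psd matrix with the SAP and nullity at least $\delta+1$.*

*Proof.* Let $\Delta=|V|-1-\delta$, the largest number of non-neighbors of a vertex. Order the vertices by repeatedly choosing one with the fewest non-neighbors among those already chosen. Let $P_j$ be the set of earlier non-neighbors of $j$, and put $k_j=|P_j|\le\Delta$. If $P_j=\{i_1<\dots<i_k\}$, then

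$$k_{i_m}\le m-1\qquad(1\le m\le k).\tag{2}$$

Indeed, when $i_m$ was chosen, $j$ was available and had exactly $m-1$ chosen non-neighbors.

Choose $c_j\in\mathbb R^\Delta$ with its first $k_j$ coordinates zero, taking all remaining coordinates of all the vectors algebraically independent. By (2), the matrix $C_j=(c_{i_m,a})_{m,a\le k_j}$ has no prescribed zero on its diagonal. It is therefore nonsingular.

For small $\varepsilon>0$, put $\langle x,y\rangle_\varepsilon=\sum_a\varepsilon^ax_ay_a$. We construct vectors $v_j=c_j+O(\varepsilon)$ in order. The last $\Delta-k_j$ coordinates of $v_j$ are those of $c_j$. The first $k_j$ are determined by the equations

$$\langle v_i,v_j\rangle_\varepsilon=0\qquad(i\in P_j).$$

In the unknowns $\varepsilon^av_{j,a}$ with $a\le k_j$, this system has matrix $C_j+O(\varepsilon)$ and right-hand side $O(\varepsilon^{k_j+1})$. It is thus solvable, with $v_{j,a}=O(\varepsilon)$.

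Fix $\varepsilon$ so small that every family $(v_i)_{i\in P_j}$ is linearly independent. The Gram matrix $\Omega=(\langle v_i,v_j\rangle_\varepsilon)$ is psd, is supported on the graph, and has rank at most $\Delta$.

Suppose that $X\ne0$ violates the SAP. Then $\sum_iX_{ij}v_i=0$ for every $j$. For the last nonzero column $j$ of $X$, this is a nontrivial relation among $(v_i)_{i\in P_j}$, which is impossible. □

**Theorem 3.5.** *Let $r\ge2$ and let $G$ be $r$-inscribable. Then $G$ is $(r-1)$-flattenable or, up to isolated vertices, a minimal $K_{r+1}$-model.*

*Proof.* Suppose $G$ is not $(r-1)$-flattenable, and let $H$ be a minimal minor that is not. Then $H$ is $r$-inscribable and has no isolated vertex. We claim that its minimum degree is at least $r$.

Suppose that $s$ has degree at most $r-1$, and let $\chi$ be the indicator vector of the edges at $s$. In any configuration in $\mathbb R^{r-1}$, the neighbors of $s$ lie in an affine hyperplane. Moving $s$ perpendicularly away from it shows that $\mathcal F_{r-1}(H)+t\chi\subseteq\mathcal F_{r-1}(H)$ for $t\ge0$.

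Take $\ell\in\mathcal C(H)\setminus\mathcal F_{r-1}(H)$, and the largest $t$ with $\ell-t\chi\in\mathcal C(H)$. This boundary point is not in $\mathcal F_{r-1}(H)$, so it has a zero entry by Lemma 3.2(i). Contracting that edge gives a smaller minor that is not flattenable. This proves the claim.

By Lemmas 3.4 and 3.3, $H$ has a $K_{r+1}$ minor, and so does $G$. The regular simplex shows that $K_{r+1}$ is not $(r-1)$-flattenable. By Lemma 3.2(ii), no graph $G-e$ has a $K_{r+1}$ minor. □

## 4. Subdivided Simplices

Let $G$ be a subdivision of $G_0$, and let $\ell\in\mathcal R(G)$. Each edge $e$ of $G_0$ corresponds to a path in $G$. On a sphere of radius $\kappa^{-1/2}$, an edge $f$ of $G$ subtends the angle $2\arcsin(\sqrt{\kappa\ell_f}/2)$. Let $\Theta_e(\kappa)$ be the sum of these angles along the path.

Let $I_e(\kappa)$ be the set of possible inner products between the ends of a chain of unit vectors with these angles. It is an interval, by convexity of the elliptope. It contains $\cos\Theta_e(\kappa)$, since the chain can be laid out straight.

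A cycle has no $K_4$ minor, so by Theorem 2.1 each value in $I_e(\kappa)$ is attained by a chain in $\mathbb R^3$. Such a chain can be attached to any two unit vectors in $\mathbb R^r$, $r\ge3$, with that inner product. Therefore, for $r\ge3$,

$$x\in\mathcal E_r(G_0)\ \text{ and }\ x_e\in I_e(\kappa)\text{ for all }e\quad\Longrightarrow\quad x(\kappa)\in\mathcal E_r(G).\tag{3}$$

If $\ell\ne0$, let $\kappa_1$ be the smallest $\kappa$ at which $\max_e\Theta_e(\kappa)=\pi$. It exists, and $\kappa_1\le4/\max_f\ell_f$.

**Theorem 4.1.** *For $r\ge2$, every subdivision of $K_{r+1}$ is strictly $r$-inscribable.*

*Proof.* Let $0\ne\ell\in\mathcal R(G)$. For $r=2$, contract the edges of length zero. The case of two remaining edges is trivial. With three or more, each side is strictly shorter than the sum of the others, because a sphere contains no three distinct collinear points. The cyclic polygon theorem [8, 12] applies.

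Let $r\ge3$. Choose $\kappa_0<\kappa_1$ with $x(\kappa_0)\in\mathcal E(G)$. Let $X$ be the Gram matrix of the $r+1$ branch vertices in a realization of $x(\kappa_0)$. Let $A(\kappa)$ have unit diagonal and off-diagonal entries $\cos\Theta_e(\kappa)$.

Follow the segment from $X$ to $A(\kappa_0)$, and then the curve $A(\kappa)$ up to $\kappa_1$. This path starts at a psd matrix. It ends at a matrix that has an entry $-1$ and so is not positive definite. Hence it contains a singular psd matrix, whose rank is at most $r$. Now apply (3). □

## 5. The Characterization for $r\le4$

It remains to treat the splittings of $K_5$ and their subdivisions. We first describe the boundary points of the elliptope that have no realization in $\mathbb R^4$. We then show that a change of radius must eventually produce such a realization.

### 5.1. The Boundary of the Elliptope

Put $\mathcal U(G)=\mathcal E(G)\setminus\mathcal E_4(G)$, a relatively open subset of $\mathcal E(G)$. We record four facts.

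**(a) Cycle rank.** Suppose that $\beta(G)\le6$ and $\mathcal U(G)\ne\emptyset$. Since $\beta(K_{2,2,2})=7$, Theorem 2.1 shows that $G$ contains a minimal $K_5$-model. The model has cycle rank six, so it contains every cycle of $G$. If $G$ has minimum degree at least two, then $G$ equals the model. In particular, its degrees are then at most four.

**(b) Tight edges.** An edge $e=ij$ is *tight* at $x$ if $x_e=\pm1$. Then $u_i=\pm u_j$ in every realization. Contracting $e$, with the corresponding sign changes, turns a point of $\mathcal U(G)$ into a point of $\mathcal U(G/e)$. If $\beta(G)\le6$, this contraction cannot create parallel edges, because merging them would lower the cycle rank below six.

**(c) Stresses.** A *stress* at $x\in\mathcal E(G)$ is a vector $\omega$ with $\langle\omega,y-x\rangle\ge0$ for all $y\in\mathcal E(G)$. Every boundary point has a nonzero stress. By semidefinite duality, $\omega$ is a stress exactly when its entries are the edge entries of a psd matrix $\Omega$, supported on $G$, with $\Omega u=0$ for one realization $u$ of $x$. This then holds for all realizations. Stresses were also used for flattening in [2, 9].

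**(d) Scaling at a vertex.** Let $s$ have degree at most three. Let $x^\lambda$ be obtained by multiplying the entries of $x$ at $s$ by $\lambda$. Then

$$x\in\mathcal E_4(G),\quad 0\le\lambda\le1\quad\Longrightarrow\quad x^\lambda\in\mathcal E_4(G).\tag{4}$$

Indeed, the neighbors of $s$ span a proper subspace of $\mathbb R^4$. Multiply the component of $u_s$ in this subspace by $\lambda$, and restore unit length in an orthogonal direction.

Consequently, scaling up keeps a point of $\mathcal U(G)$ in $\mathcal U(G)$ for as long as it stays in $\mathcal E(G)$. If all its entries at $s$ vanish, the case $\lambda=0$ shows that they may be replaced by any feasible values without leaving $\mathcal U(G)$.

We also need some nullity bounds. For a connected graph $K$, let $m(K)$ be the largest nullity of a psd matrix whose nonzero off-diagonal entries are exactly the edges of $K$. If $K-v$ is connected, then $m(K)\le m(K-v)+1$.

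**Lemma 5.1.** *For connected $K$ we have $m(K)\le\beta(K)+1$. Moreover, $m(K)\le\beta(K)$ in each of the following cases:*

(i) *$K$ is 2-connected and is not a cycle;*

(ii) *$\beta(K)\in\{2,3\}$, and $K$ does not contain $\beta(K)$ edge-disjoint cycles.*

*Proof.* Removing a leaf by a Schur complement preserves the nullity, so we may assume that $K$ is a single vertex or has minimum degree at least two. Deleting a non-cut vertex of degree $d$ lowers $\beta$ by $d-1$. Induction gives the first bound.

If some end block is not a cycle, it contains a non-cut vertex of degree at least three. Deleting that vertex gives $m(K)\le\beta(K)$. This covers (i). If all end blocks are cycles and $\beta(K)\in\{2,3\}$, then there are at least two end blocks, and $K$ has $\beta(K)$ edge-disjoint cycles. This covers (ii). □

In a splitting of $K_5$, the main edges of any cycle form a nonempty subgraph of $K_5$ with even degrees. Since $K_5$ has no three edge-disjoint triangles, *three edge-disjoint cycles use all ten main edges, in numbers $3,3,4$*.

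**Lemma 5.2.** *Every 2-connected subgraph $B$ of a splitting $G$ of $K_5$ has $m(B)\le4$.*

*Proof.* Every vertex of $G$ meets a main edge, so a subgraph that misses a vertex has no three edge-disjoint cycles. If such a subgraph $K$ is connected and $\beta(K)\le3$, then $m(K)\le3$ by Lemma 5.1.

If $\beta(B)\le4$, use Lemma 5.1 directly. If $\beta(B)=5$, delete a vertex of degree at least three and use the preceding observation. Otherwise $B=G$. If $G$ has an unsplit vertex, delete it and argue in the same way.

Finally, suppose all vertices $0,\dots,4$ are split, with the main edges $01$ and $02$ at the same half of $0$. Delete that half, and then the half of $1$ that does not meet $01$. Both deletions preserve connectivity. The remaining graph $K$ has cycle rank two, and its cycles use only the five main edges $03,04,23,24,34$. It therefore has no two edge-disjoint cycles. Thus $m(K)\le2$ and $m(G)\le4$. □

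**Proposition 5.3.** *Let $\beta(G)\le6$ and $x\in\mathcal U(G)$. Every stress at $x$ vanishes on the edges that are not tight. In particular, if $x$ is a boundary point of $\mathcal E(G)$, then it has a tight edge.*

*Proof.* Choose a counterexample $(G,x,\omega)$ with the fewest vertices and, subject to this, with the largest support of $\omega$. Let $\Omega$ be its stress matrix and $u$ a realization. Let $H$ be the spanning subgraph formed by the edges with $\omega_e\ne0$.

*Step 1: no counterexample on $G$ has a tight edge.* Otherwise contract one, and replace $\Omega$ by $P^T\Omega P$, where $P$ is the signed matrix that identifies the two ends. By (b), no edges are merged. The other entries of $\omega$ therefore change only in sign, and we obtain a smaller counterexample.

At a cut vertex of $H$, the matrix $\Omega$ splits into psd summands supported on the two sides. To see this, write $\Omega$ as a Gram matrix and project the vector of the cut vertex onto the span of one side. Each summand annihilates $u$. Thus every block $B$ of $H$ that contains an edge carries a psd matrix with graph $B$ annihilating $u$, and

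$$\dim\operatorname{span}\{u_i:i\in B\}\le m(B).\tag{5}$$

A block consisting of one edge would make that edge tight. Hence these blocks are 2-connected. Below, "block" refers only to them.

*Step 2: a vertex isolated in $H$ has degree at least four in $G$.* Suppose that such a vertex $s$ has degree at most three. By minimality it has a neighbor $a$. Changing the entries at $s$ within $\mathcal E(G)$ keeps $\omega$ a stress. These entries are not all zero, since otherwise (d) would let us put $u_s=u_a$, contrary to Step 1.

Scale them up as far as possible, and call the result $x$ again. It is still a counterexample, and $x^{1+t}\notin\mathcal E(G)$ for all $t>0$.

Let $y$ be the point of $\mathcal E(G)$ nearest to $x^{1+t}-\omega$. Then $\omega'=y-x^{1+t}+\omega$ is a stress at $y$. The point nearest to $x-\omega$ is $x$, so $y\to x$ and $\omega'\to\omega$ as $t\to0$. For small $t$, the triple $(G,y,\omega')$ is thus a counterexample, and maximality gives $\operatorname{supp}\omega'=\operatorname{supp}\omega$.

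On this support we have $x^{1+t}=x$, and so $\omega'-\omega=y-x$ there. The two stress inequalities give

$$\|\omega'-\omega\|^2=\langle\omega'-\omega,y-x\rangle\le0.$$

Hence $x^{1+t}=y\in\mathcal E(G)$, a contradiction.

*Step 3: $G$ is a splitting of $K_5$.* Suppose that $s$ has degree at most two. By Steps 1 and 2, it has degree two in both $G$ and $H$. Let $a,b$ be its neighbors.

Replace $s$ by an edge $ab$ with value $\langle u_a,u_b\rangle$. The new point has no realization in $\mathbb R^4$, since one would extend to $s$. By (a), $ab$ was not already an edge. The Schur complement of $\Omega$ at $s$ is a stress matrix for the new point, and it agrees with $\omega$ on the remaining old edges. Since $s$ lies on a cycle of $H$, one of those edges has nonzero stress. This is a smaller counterexample.

Thus $G$ has minimum degree at least three, and (a) applies.

*Step 4: $x$ has a realization in $\mathbb R^4$.* Let $j$ be the number of vertices isolated in $H$. By Step 2 they are unsplit.

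Suppose $j\ge1$. The main edges avoiding these vertices form $K_{5-j}$, which has no two edge-disjoint cycles. So $j\le2$, and $H$ has a single block, of cycle rank at most $\binom{4-j}2$. By Lemma 5.1 and (5), the span of $u$ has dimension at most $j+(4-j)=4$.

Suppose $j=0$. If $H$ has one block, use Lemma 5.2. If it has two blocks, each of cycle rank at most two, use Lemma 5.1. In both cases the span of $u$ has dimension at most four.

Two cases remain. The main edges of a block form a subgraph of $K_5$ with no vertex of degree one, and with cycle rank at least that of the block.

- There are three blocks. They are then cycles with $3$, $3$ and $4$ main edges.
- There are two blocks, and one has cycle rank at least three. Its main edges cannot form $K_4$, because the complement of $K_4$ in $K_5$ has no cycle. So it has seven main edges, and the other block has three.

In both cases, all main edges are used, and the main edges of some block $Z$ form a triangle, say on $0,1,2$. The vectors in the other blocks together span at most four dimensions.

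For $i\in\{0,1,2\}$, the two remaining main edges at $i$ belong to one other block. If $i$ is split, the two triangle edges must therefore meet the same half, since otherwise both blocks would contain the edge joining the halves. Let $g_i$ be the other half, or $i$ itself if $i$ is unsplit.

Form a graph from $Z$, the splitting edges at $0,1,2$, and the triangle $g_0g_1g_2$, with values taken from $u$. Its cycle rank is at most four, so it has a realization in $\mathbb R^4$ by (a). The $g_i$ and all vertices outside $Z$ lie in the other blocks, so $u$ realizes them in $\mathbb R^4$. The two realizations have the same Gram matrix on $g_0,g_1,g_2$, and an orthogonal map glues them. Hence $x\in\mathcal E_4(G)$, a contradiction. □

### 5.2. Varying the Radius

For a vertex $s$ of degree three, let $\gamma_s(x)$ be the sum of the largest and the smallest entry of $x$ at $s$.

**Lemma 5.4.** *If $G_0$ is a splitting of $K_5$ and $s$ has degree three, then $\gamma_s$ has no zero in $\mathcal U(G_0)$.*

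*Proof.* Suppose $\gamma_s(x)=0$ with $x\in\mathcal U(G_0)$. After multiplying $x$ by $1-\varepsilon$, we may assume that it is an interior point of $\mathcal E(G_0)$. If its entries at $s$ vanish, replace them by $(\varepsilon',0,-\varepsilon')$ for small $\varepsilon'>0$, using (d).

Scale up at $s$ until the boundary is reached. The point stays in $\mathcal U(G_0)$, so it acquires a tight edge by Proposition 5.3. That edge is at $s$. Since $\gamma_s=0$, at least two edges at $s$ are tight. Contract both. By (b), the resulting graph has minimum degree at least three and a vertex of degree at least five. This contradicts (a). □

**Theorem 5.5.** *For $r\in\{2,3,4\}$ the following are equivalent.*

(i) *$G$ is strictly $r$-inscribable.*

(ii) *$G$ is $r$-inscribable.*

(iii) *Either $G$ has no $K_{r+1}$ minor and, for $r=4$, no $K_{2,2,2}$ minor; or $G$ is a minimal $K_{r+1}$-model up to isolated vertices.*

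*Proof.* Lemma 2.3 gives (i)⇒(ii). Theorems 3.5 and 2.1 give (ii)⇒(iii). By Theorems 2.1 and 4.1, it remains to prove (i) when $r=4$ and $G$ is a minimal $K_5$-model.

Take a smallest such $G$ for which there is an $\ell\in\mathcal R(G)\setminus\mathcal R_4(G)$. All entries of $\ell$ are positive, since otherwise (a) and (b) would give a smaller example by contraction.

The values $\kappa>0$ with $x(\kappa)\in\mathcal E(G)$ form an interval $(0,\kappa^*]$, and $x(\kappa)\in\mathcal U(G)$ throughout it. By Proposition 5.3, $x(\kappa^*)$ has an entry $-1$. For $\kappa<\kappa^*$ there is no tight edge, so $x(\kappa)$ is an interior point.

Write $G$ as a subdivision of a splitting $G_0$. Consider the pairs $(\kappa,X)$ in which $\kappa>0$ and $X$ is a psd matrix indexed by $V(G)$, with unit diagonal and edge entries $x(\kappa)$. These pairs form a convex set. Let $Q\subseteq\mathcal E(G_0)$ be its image under restriction of $X$ to the edges of $G_0$. Then $Q$ is convex and has points arbitrarily close to $\mathbf 1$. By (3), $Q\subseteq\mathcal U(G_0)$.

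*No point of $Q$ has an entry $-1$.* By Lemma 5.4 and connectedness, every $\gamma_s$ is positive on $Q$. This excludes the value $-1$ on an edge with an end of degree three. If both ends of a tight edge have degree four, contracting it gives a vertex of degree six, contrary to (a) and (b).

*Some point of $Q$ has an entry $-1$.* Let $\kappa_1\le\kappa^*$ be as in Sect. 4. Suppose first that $\kappa_1=\kappa^*$. Some edge of $G$ then subtends the angle $\pi$, while all $\Theta_e\le\pi$. Since all lengths are positive, that edge is an unsubdivided edge of $G_0$, and we are done.

Suppose instead that $\kappa_1<\kappa^*$. A linearly independent realization of $x(\kappa_1)$ gives a point of $Q$ in the interior of $\mathcal E(G_0)$. Choose $e$ with $\Theta_e(\kappa_1)=\pi$, so that $-1\in I_e(\kappa_1)$. Decrease the entry at $e$, keeping the others fixed, until the boundary of $\mathcal E(G_0)$ is reached. The entry stays in $I_e(\kappa_1)$, so the point stays in $Q$. Proposition 5.3 gives a tight edge at the end. It can only be $e$, with value $-1$.

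The two claims contradict each other. □

## 6. Examples

**(E1) Spheres in $\mathbb R^3$.** Replace each edge of a tetrahedron by a chain of bars. If the linkage fits on a sphere of any dimension, then it fits on a sphere in $\mathbb R^3$. By Theorem 5.5, this guarantee is lost when any one bar is added, even a pendant one.

**(E2) The Petersen graph.** Contracting a perfect matching of the Petersen graph gives $K_5$, with one edge for each pair. It is therefore a minimal $K_5$-model. Any fifteen lengths realizable on a sphere of some dimension are realizable on a sphere in $\mathbb R^4$. By Theorem 2.1, this is false if the radius has to be kept. The octahedron $K_{2,2,2}$ is not 4-inscribable, although it is, like $K_5$, a minimal forbidden minor in Theorem 2.1.

**(E3) High dimension.** The converse of Theorem 3.5 does not hold for all $r$.

**Proposition 6.1.** *For every $r\ge10$, some minimal $K_{r+1}$-model is not $r$-inscribable.*

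*Proof.* Let $T=\{a\in\{\pm1\}^3:a_1a_2a_3=1\}$ and $W=T\times\{0,1\}$. Distinct elements of $T$ agree in exactly one coordinate and have inner product $-1$. Let $W'$ be a further set of $r-10$ vertices, and put

$$V_0=W\cup W'\cup\{1^\pm,2^\pm,3^\pm\}.$$

Define vectors in $\mathbb R^3$ by $v_{(a,t)}=a$, by $v_{k^\pm}=e_k$ (the $k$th unit vector), and by $v_j=0$ for $j\in W'$.

For $k=1,2,3$, consider the pairs $(a,t),(b,t')$ with $a\ne b$ and $a_k=b_k$. They form two disjoint 4-cycles covering $W$. Orient these cycles, and give their vertices alternating signs. For $w\in W$, let $w_k$ be its successor, and let $h(w,k)$ be $k^+$ or $k^-$ according to its sign.

The graph $G$ has vertex set $V_0$ together with 24 vertices $y_{w,k}$. Its edges are:

- the three edges from each $y_{w,k}$ to $w$, $w_k$ and $h(w,k)$;
- the pairs $(a,0)(a,1)$, the pairs $k^+k^-$, and the triangle $1^+2^+3^+$;
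- all pairs between $W'$ and $W\cup W'\cup\{1^+,2^+,3^+\}$.

This is a minimal $K_{r+1}$-model. Its trees are the eight stars $\{w,y_{w,1},y_{w,2},y_{w,3}\}$, the three edges $k^+k^-$, and the vertices of $W'$.

Define a psd matrix $\Omega$ by

$$f^T\Omega f=\Big\|\sum_{i\in V_0}f_iv_i\Big\|^2+\sum_{w,k}\big(f_{y_{w,k}}-f_w-f_{w_k}+(v_w)_kf_{h(w,k)}\big)^2.\tag{6}$$

The triples $\{w,w_k,h(w,k)\}$ cover each pair on the 4-cycles, and each pair $wk^\pm$, exactly once. On these pairs the cross terms in (6) cancel. Hence $\Omega$ is supported on $G$. Its nullity is $|V_0|-3=r+1$.

To check the SAP, let $X$ be symmetric, vanish on the diagonal and on the edges, and have its columns in $\ker\Omega$. Fix $w,k$, and write $h=h(w,k)$ and $\sigma=(v_w)_k$. Every column satisfies $f_{y_{w,k}}=f_w+f_{w_k}-\sigma f_h$. The columns $w$, $w_k$ and $h$ give

$$X_{hw}=X_{hw_k}=\sigma X_{ww_k},\qquad X_{hw}+X_{hw_k}=0,$$

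so these three entries vanish.

Within $V_0$, only the pairs $k^-l^\pm$ with $k\ne l$, and $k^-j$ with $j\in W'$, remain. Apply the relation $\sum_{i\in V_0}f_iv_i=0$ first to the columns $l^+$ and $j$, and then to the columns $l^-$. The vectors $v_{k^-}$ are independent, so $X$ vanishes on $V_0\times V_0$. Kernel vectors are determined by their values on $V_0$, and hence $X=0$.

If $G$ were $r$-inscribable, Lemma 3.3 would give $r+1$ nonzero kernel vectors with disjoint supports. At least eleven of them would avoid $W'$. Each of these gives a nontrivial relation among the fourteen nonzero vectors $v_i$, and so involves at least two of them. Since $22>14$, this is impossible. □

## 7. Conclusion

We determined, for $r\le4$, the measurement graphs on which spherical embedding with a free radius always has the same optimal value as its convex relaxation. Compared with a prescribed radius, the gain is exactly the class of minimal $K_{r+1}$-models, which extends the cyclic polygon theorem. In every dimension, these models are the only possible gain over flattening into $\mathbb R^{r-1}$, and the subdivided simplices are always gained.

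For $r\ge5$ we do not have a complete characterization. We do not know whether all minimal $K_{r+1}$-models are $r$-inscribable for $5\le r\le9$, or exactly which of them are for $r\ge10$.
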